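# Limits of Reference Tracking With Power Directionality Constraints: An $n^{10/3}$ Law for Tree Watersheds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passive valves can only move water downhill, so many reference levels for a watershed cannot be held at equilibrium. Performance-guaranteed control (PGC) tracks a reference at least as well as the best static valve setting, but its theory does not say how much better a controller could do. In this work, we determine how much of the static mean-square offset can be removed. For a tree of $n$ basins of comparable size, under bounded and spatially uniform rainfall with peak-to-mean ratio $\beta$, no valve schedule reduces the offset by more than a factor of order $\beta n^{10/3}$. The bound covers sector and Bernoulli valves of any capacity, and it allows perfect forecasts. A flushing cycle modeled on a canal lock attains this order for a suitable network, reference, and rainfall. With sector valves, fast sampling, and nearly steady rainfall, PGC started at the static optimum stays near it, and can therefore miss a factor of order $n^{10/3}$. We also identify the cascades, and the trees of identical basins, for which static control is optimal for every reference in steady rainfall.

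## I. Introduction

Stormwater networks are increasingly operated with controllable valves, and a common goal is to hold each basin near a prescribed level. A valve cannot add energy to the water, so its flow must follow the head differential. This is a power directionality constraint (PDC). In a tree-shaped network at equilibrium, it forces every basin to stand higher than the one into which it drains. A reference that violates this ordering leaves an offset under every fixed valve setting.

Shell, Moalemi, Kerkez, and Scruggs [1] recently extended performance-guaranteed control (PGC) [2], [3] to reference tracking under PDCs. Their design first optimizes a static gain, with mean-square error $\bar J$, and then constructs a nonlinear law with error $J\le\bar J$. They remark that the margin generally has no closed form, and they do not claim optimality. This leaves a basic question: *when the reference cannot be held at equilibrium, how much of the static offset can passive valves remove?*

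Some of it can be removed. A downstream basin may be kept high most of the time, lowered briefly to let upstream water pass, and then refilled. We show that the largest possible improvement factor, over trees of $n$ comparable basins in steady rainfall, has exact order

$$n^{10/3}.$$

For spatially uniform rainfall with peak-to-mean ratio at most $\beta$, the exact worst-case order is $\beta n^{10/3}$. For unsteady rainfall these statements concern the offset term of $\bar J$, and not its variance term.

Several lines of work are related. Scruggs [4] computes convergent lower bounds on $\mathbb H_2$ performance for linear time-invariant passive feedback, a class that excludes valve switching. Periodic control [5] and economic model predictive control [6] provide tests for optimality of steady operation. The water transport problem [7]–[9] has the same downhill dynamics, but it asks how high one barrel can be raised, without rainfall or an outfall. To our knowledge, no previous result bounds the ratio of the static offset to the optimal tracking error, or determines its growth with network size.

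Our proofs borrow several ideas. The potential in Step 2 of Theorem 1 is a sum of sorted levels, of the kind used for consensus systems by Hendrickx and Tsitsiklis [10]. Steps 3 and 4 use the classical Lipschitz envelope and the depression-filling operation of terrain analysis [11]. The extremal cycle uses the side ponds of canal locks, known in electronics as stepwise charging [12].

Section II states the model. Section III proves the general bound and analyzes PGC. Section IV constructs a watershed that attains the bound, and gives conditions under which no improvement is possible. Section V concludes.

## II. System Modeling

### A. General Assumptions

We use the connected reservoir model of [1] in continuous time, where the physical PDC is posed. Basins $1,\dots,n$ form a tree rooted at an outfall $0$, and valve $i$ joins basin $i$ to its downstream neighbor $p(i)$. The head $h_i\ge0$ is measured from the outfall. Valves are submerged and basins do not spill. For $x\in\mathbb R^n$, set $x_0=0$ and

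$$(Dx)_i=x_i-x_{p(i)}.$$

The matrix $D$ is invertible, and $(D^{-1}v)_i$ is the sum of $v$ along the path from $i$ to the outfall. Mass balance gives

$$C\dot h=bw-D^Tf, \tag{1}$$

where $C=\operatorname{diag}(c_i)$ contains the basin areas, $b$ contains the catchment areas, $w$ is the scalar rainfall, and $f_i$ is the downstream flow through valve $i$. With $v=Dh$, the PDC is

$$f_i=z_i\operatorname{sgn}(v_i)\,\kappa_i(|v_i|),\qquad z_i\in[0,1]. \tag{2}$$

Each valve characteristic $\kappa_i$ is a concave increasing bijection of $[0,\infty)$. This includes the two laws considered in [1], namely the sector $\kappa_i(v)=g_iv$ and the Bernoulli law $\kappa_i(v)=g_i\sqrt v$.

A *feasible trajectory* is a nonnegative, locally absolutely continuous solution of (1)–(2) with measurable $z(\cdot)$. No causality is required.

### B. Rainfall and Performance

We assume that rainfall is bounded and has a positive long-run mean. After a choice of units, there are $K,\beta\ge1$ such that $c_i,b_i\in[1,K]$ and

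$$0\le w(t)\le\beta,\qquad s(t)\triangleq\int_0^t w,\qquad s(t)/t\to1. \tag{3}$$

Bounded stationary ergodic rainfall satisfies (3) almost surely. Rainfall is *steady* if $w\equiv1$, and the basins are *identical* if $K=1$.

For a reference $y^\star\in\mathbb R^n$, let $e=h-y^\star$ and

$$J=\liminf_{T\to\infty}\frac1T\int_0^T\|e\|^2\,dt .$$

Unmarked norms are Euclidean, $x^\pm=\max(\pm x,0)$, and differential relations hold almost everywhere.

## III. Limits on Control Synthesis

### A. Optimal Static Feedback

Let $F=D^{-T}b$. Then $F_i\le Kn$ is the total catchment area draining through valve $i$. Define

$$\ell_i=\kappa_i^{-1}(F_i),\qquad \mathbb D=\{x:Dx\ge\ell\},\qquad \bar J_0=\min_{x\in\mathbb D}\|x-y^\star\|^2,$$

and denote the unique minimizer by $\bar h$. We call $\bar J_0$ the *static offset*.

In steady rainfall, a constant setting $z\in(0,1]^n$ has the equilibrium $x$ given by $(Dx)_i=\kappa_i^{-1}(F_i/z_i)$. It is globally attracting, since $(h-x)^TC(h-x)$ is a strict Lyapunov function. These equilibria fill out $\mathbb D$, and a permanently closed valve gives $J=\infty$. Hence the optimal static performance is $\bar J=\bar J_0$.

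With sector valves and random rainfall, the same $x$ is the stationary mean. Thus $\bar J_0$ is the least value of the term $\|\bar\mu_x-y^\star\|^2$ in the stage-1 objective of [1], and $\bar J\ge\bar J_0$.

### B. Arbitrary Feasible Control

The following theorem is the main result.

**Theorem 1.** *Under the assumptions of Section II, every feasible trajectory satisfies*

$$\bar J_0\le 2000\,K^6\,\beta\,n^{10/3}\,J .$$

*Proof.* Assume $J<\infty$. We will construct from the trajectory a point of $\mathbb D$ close to $y^\star$.

We first choose horizons on which boundary terms vanish. Take $S_k\to\infty$ such that the average of $\|e\|^2$ on $[0,S_k]$ is below $J+1$ and tends to $J$. The set $\{t:\|e(t)\|^2\le J+1\}$ is closed and unbounded. Let $T_k$ be its last point in $[0,S_k]$. Deleting $(T_k,S_k]$ cannot increase the average. Writing $\langle\cdot\rangle$ for the average on $[0,T_k]$, we therefore have $T_k\to\infty$ and $\langle\|e\|^2\rangle\to J$, with $e(T_k)$ bounded.

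Averaging (1) gives $\langle f\rangle\to F$. Since $f_i\le\kappa_i(v_i^+)$, Jensen's inequality gives

$$\ell_i\le\langle v_i^+\rangle+o(1). \tag{4}$$

Put $W=\langle w\|e\|^2\rangle$, so that $W\le\beta J+o(1)$.

*Step 1: Relaxing the required drops.* Let $\lambda_i=\min\{\ell_i,(Dy^\star)_i^+\}$, and let $\delta$ be the distance from $y^\star$ to $\mathbb D'=\{x:Dx\ge\lambda\}$. By (4),

$$0\le\ell_i-\lambda_i\le\langle|e_i|+|e_{p(i)}|\rangle+o(1).$$

Summing along paths shows that each entry of $D^{-1}(\ell-\lambda)$ is at most $2\sqrt{nJ}$. Since $\mathbb D=\mathbb D'+D^{-1}(\ell-\lambda)$,

$$\bar J_0^{1/2}\le\delta+2n\sqrt J. \tag{5}$$

*Step 2: Bounding excursions.* Define

$$\Phi(h)=\tfrac12\sum_{i,j=1}^n c_ic_j\max(h_i,h_j),\qquad \pi_i=\sum_{j:\,h_j<h_i}c_j+\tfrac12\sum_{j:\,h_j=h_i}c_j ,$$

where the sums run over basins, and let $\pi_0=0$. Because $\dot h_i=\dot h_j$ almost everywhere on $\{h_i=h_j\}$, we have $\dot\Phi=\pi^TC\dot h$. Every nonzero flow goes to a node where $\pi$ is smaller by at least $1/2$. Also $\pi_i\le Kn$. Hence

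$$\dot\Phi\le K^2n^2w-\tfrac12\|f\|_1 .$$

Let $R=5K^2n^2$ and $\psi=4[\Phi(h)-\Phi(y^\star)]$. Since $\|\dot h\|_1\le Knw+2\|f\|_1$,

$$\sigma\triangleq Rw-\dot\psi\ \ge\ \|\dot h\|_1 .$$

The definition of $\Phi$ also gives $|\psi|\le4K^2n\|e\|_1\le4K^2n^{3/2}\|e\|$.

Let $M=\|e\|_\infty$, so that $|\dot M|\le\sigma$. Using $2M|\psi|\le\frac12M^2+2\psi^2$, we obtain

$$\begin{aligned}\frac d{dt}\Big(M^2\psi+\tfrac23\psi^3\Big)&=(M^2+2\psi^2)(Rw-\sigma)+2M\psi\dot M\\&\le Rw\,(M^2+2\psi^2)-\tfrac12M^2\sigma .\end{aligned}$$

The left side averages to $o(1)$, and $M^2+2\psi^2\le33K^4n^3\|e\|^2$. Therefore

$$\Big\langle\sum_ie_i^2|\dot e_i|\Big\rangle\le\langle M^2\sigma\rangle\le330K^6n^5W+o(1). \tag{6}$$

The left side counts each excursion from the reference, however brief it is.

*Step 3: A slowly varying floor.* Fix $\Lambda\ge1$, and define on $[0,T_k]$

$$q_i(t)=\max_{t'\in[0,T_k]}\big\{e_i^-(t')-\Lambda|s(t)-s(t')|\big\}.$$

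Then $q_i\ge e_i^-$, so $y_i^\star-q_i\le h_i$. Moreover, $|q_i(t)-q_i(t')|\le\Lambda|s(t)-s(t')|$.

Write $u=e_i^-$, and call $t'$ a *contact point* if $q_i(t')=u(t')$. By the triangle inequality, every maximizer in the definition of $q_i$ is a contact point. For the same reason, on a component of $\{q_i>u\}$ the maximizer can be taken to be an endpoint of that component.

Each component thus splits into at most two intervals, each running from a contact point $t'$ to some $t''$, on which $q_i(t)=u(t')-\Lambda|s(t)-s(t')|$. On such an interval,

$$\Lambda\int wq_i^2=\frac{u(t')^3-q_i(t'')^3}{3}\le\frac{u(t')^3-u(t'')^3}{3}\le\int e_i^2|\dot e_i| .$$

At contact points, $q_i^2\le e_i^2$. Summing and applying (6) gives

$$\langle w\|q\|^2\rangle\le\big(1+330K^6n^5/\Lambda\big)W+o(1). \tag{7}$$

*Step 4: Filling the depressions.* Starting from $\zeta_0=0$, define

$$\zeta_i=\max\{y_i^\star-q_i,\ \zeta_{p(i)}+\lambda_i\}.$$

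Then $\zeta(t)\in\mathbb D'$ and $|\dot\zeta_i|\le\Lambda w$. Put

$$a_i=(\zeta_i-h_i)^+,\qquad\alpha_i=(\zeta_i-y_i^\star)^+,$$

so that $|a_i-\alpha_i|\le|e_i|$.

Unrolling the recursion, $\zeta_i$ equals $y_j^\star-q_j$ plus the sum of $\lambda$ over the valves between $i$ and $j$, for some node $j$ on the path from $i$ to $0$. If $x$ is the point of $\mathbb D'$ nearest to $y^\star$, this sum is at most $x_i-x_j$. It follows that

$$\alpha_i\le2\delta,\qquad a_i\le2\delta+\|e\|. \tag{8}$$

Consider $V=\frac13\sum_ic_i(\alpha_i^3-a_i^3)$. By (8), $\langle\dot V\rangle=o(1)$. By (1),

$$w\sum_ib_ia_i^2=\dot V+\sum_if_i\big(a_i^2-a_{p(i)}^2\big)+\sum_ic_i(a_i^2-\alpha_i^2)\dot\zeta_i. \tag{9}$$

The last sum is at most

$$K\Lambda w\big(2\|a\|\|e\|+\|e\|^2\big)\le\tfrac12w\|a\|^2+3K^2\Lambda^2w\|e\|^2 .$$

Now consider the flow term for valve $i$, and write $p=p(i)$. If $f_i<0$, then $h_i<h_p$ while $\zeta_i\ge\zeta_p$. Hence $a_i\ge a_p$, and the term is nonpositive.

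The term can therefore be positive only if $f_i>0$ and $a_i>a_p$. In that case $\zeta_i>h_i\ge y_i^\star-q_i$, which forces $\zeta_i=\zeta_p+\lambda_i$. Consequently,

$$0<a_i-a_p\le\lambda_i-v_i .$$

Thus $0<v_i<\lambda_i\le\ell_i$, and so $f_i\le F_i$. Since $\lambda_i>0$, we also have $\lambda_i\le(Dy^\star)_i$, and so $a_i-a_p\le|e_i|+|e_p|$. The term is at most $2F_ia_i(|e_i|+|e_p|)$.

The values of $F$ at the tributaries of a basin sum to at most its own value. By (8), the flow terms in (9) therefore total at most

$$4(2\delta+\|e\|)\sum_iF_i|e_i|\le4Kn^{3/2}(2\delta+\|e\|)\|e\| .$$

Averaging (9) and using $b_i\ge1$ yields

$$\langle w\|a\|^2\rangle\le6K^2\Lambda^2W+8Kn^{3/2}\big(2\delta\sqrt J+J\big)+o(1). \tag{10}$$

*Step 5: Choosing $\Lambda$.* Since $\zeta(t)\in\mathbb D'$ and $-q\le\zeta-y^\star\le\alpha$,

$$\delta^2\le\|q\|^2+2\|a\|^2+2\|e\|^2$$

at every time. Multiply by $w$, average, and let $k\to\infty$. By (7) and (10),

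$$\delta^2\le\Big(3+\frac{330K^6n^5}{\Lambda}+12K^2\Lambda^2\Big)\beta J+16Kn^{3/2}\big(2\delta\sqrt J+J\big).$$

Take $\Lambda=n^{5/3}$ and put $X=K^3n^{5/3}\sqrt{\beta J}$. Then $\delta^2\le361X^2+32X\delta$, so $\delta\le41X$. By (5), $\bar J_0\le(43X)^2\le2000X^2$. ∎

*Remark 1.* In particular, a reference can be tracked with $J=0$ only if it lies in $\mathbb D$. In steady rainfall, every controller that carries the PGC guarantee $J\le\bar J$ is within a factor $2000K^6n^{10/3}$ of the optimum. The constants have not been optimized.

*Remark 2.* For random rainfall, $\bar J_0$ cannot be replaced by $\bar J$. A single basin with a large sector valve can pass its inflow exactly and attain $J=0$, while every static setting leaves a positive variance.

*Remark 3.* The theorem fails for networks with loops. Take two identical basins in steady rainfall, joined by a large valve, with $y^\star=(1/\epsilon,\,1/\epsilon+1)$. Give basin 2 a large outlet, and give basin 1 a sector outlet of gain $\epsilon(1-\epsilon)$. At any equilibrium either $h_1>h_2$ or $h_1\ge1/\epsilon+1$, so the static error is at least $1/2$. Now let outlet 1 pass the flow $1-\epsilon$. Once every $\epsilon^{-2/3}$ time units, quickly lower basin 2 by two units, release the surplus of basin 1 through it, and let the rain refill it. This gives $J=O(\epsilon^{2/3})$.

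### C. Performance-Guaranteed Control

We next show that PGC need not find any of the available improvement. For sector valves, the sampled model of [1] is

$$h_{k+1}=h_k+\tau C^{-1}(bw_k-D^TG_kv_k),\qquad v_k=\tfrac12D(h_k+h_{k+1}), \tag{11}$$

where $G_k=\operatorname{diag}(z_{i,k}g_i)$. Stage 1 selects the constant setting $\bar z$ of least stationary error. Let $\bar G$, $\bar A$, and $\bar\mu$ be its gain, closed-loop matrix, and stationary mean. Define

$$P=\bar A^TP\bar A+I,\qquad L=(I-\bar A)^{-T}(\bar\mu-y^\star),$$

$$U(h)=(h-\bar\mu)^TP(h-\bar\mu)+2L^T(h-\bar\mu).$$

The function $\phi(h_k,z)$ of [1, Theorem 1] equals the conditional expectation of $U(h_{k+1})$ under $z$, minus that under $\bar z$. PGC minimizes it over $z\in[0,1]^n$, and so ensures $\phi\le0$.

**Theorem 2.** *Fix a tree with sector valves, a reference, and a sufficiently small $\tau>0$. Let $w_k$ be independent and identically distributed, with mean $1$ and $|w_k-1|\le\epsilon$. If PGC is started at $\bar h$, then $\sup_k\|h_k-\bar h\|\to0$ as $\epsilon\to0$, uniformly over rainfall samples. In particular, its mean-square error tends to $\bar J_0$.*

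*Proof.* Since $D\bar h\ge\ell>0$, for small $\tau$ there is a compact neighborhood of $\bar h$ on which (11), with $w_k=1$, gives $v_k>0$ for every setting.

First let $\epsilon=0$, so that $\bar\mu=\bar h$. The optimality conditions for the projection onto $\mathbb D$ give $\bar h-y^\star=D^T\nu$, where $\nu\ge0$ and $\nu_i=0$ unless $\bar z_i=1$. Put

$$d_k=h_k-\bar h,\qquad N=\tau C^{-1}D^T\bar GD,\qquad\rho=(G_k-\bar G)v_k .$$

Then $d_{k+1}=\bar Ad_k+\xi$, where

$$\bar A=(I+\tfrac12N)^{-1}(I-\tfrac12N),\qquad\xi=-\tau(I+\tfrac12N)^{-1}C^{-1}D^T\rho .$$

The eigenvalues of $N$ are positive, so $\bar A$ is stable. Since $(I-\bar A)^{-1}\xi=-D^{-1}\bar G^{-1}\rho$, on the neighborhood we have

$$L^T\xi=\sum_i\nu_i(1-z_{i,k})v_{i,k}\ge0 .$$

Expanding $\phi$ now gives

$$\phi=d_{k+1}^TPd_{k+1}-d_k^TPd_k+\|d_k\|^2+2L^T\xi\ \ge\ d_{k+1}^TPd_{k+1}-d_k^TPd_k+\|d_k\|^2. \tag{12}$$

For $\epsilon>0$, the stage-1 optimum is at most $\bar J_0+O(\epsilon^2)$. Its mean lies in $\mathbb D$, and hence converges to $\bar h$. Thus $\bar z$, $P$, and $L$ converge to their noise-free values, and $\phi$ converges uniformly on compact sets. The noise also changes each successor state by only $O(\epsilon)$. With $P\succeq I$ denoting the noise-free matrix, (12) and the PGC inequality give

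$$d_{k+1}^TPd_{k+1}\le\big(1-\|P\|^{-1}\big)\,d_k^TPd_k+o(1)$$

as $\epsilon\to0$, uniformly on the neighborhood. Each small ellipsoid $\{d^TPd\le r\}$ is therefore invariant once $\epsilon$ is small enough. ∎

## IV. Application to Watershed Control

Both constructions below use a scaling property. Suppose that a periodic solution of (1) in steady rainfall has bounded flows, and that each nonzero flow runs down a head drop bounded away from zero. Replacing $h(t)$ by $\gamma h(t/\gamma)$ preserves the flow values and multiplies the drops by $\gamma$. For large $\gamma$ the result is feasible, whatever the valve characteristics. If the reference is scaled too, squared errors are multiplied by $\gamma^2$.

### A. A Watershed Attaining the Bound

**Theorem 3.** *For each $n\ge5$ there is a tree of $n$ identical basins with the following property. For any valve characteristics and any $\beta\ge1$, there exist a reference with $\bar J_0>0$ and a causal controller, using the initial heads and the measured rainfall, such that:*

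*(a) From every initial state, and for every rainfall satisfying (3) with $w\ge\underline w>0$,*

$$J\le10^6\,\underline w^{-1}n^{-10/3}\bar J_0 .$$

*(b) From $h(0)=y^\star$, and for some periodic rainfall satisfying (3),*

$$J\le10^6\,\beta^{-1}n^{-10/3}\bar J_0 .$$

*Proof.* Let $m=\lfloor(n-3)/2\rfloor\ge n/6$ and $m'=n-3-m\ge m$. The network and the unscaled reference are as follows.

| Basin | Drains into | Reference |
|---|---|---|
| junction | outfall | $1$ |
| dam | junction | $m+9$ |
| pit | dam | $3$ |
| pond $j$, for $1\le j\le m$ | junction | $j+5$ |
| each of $m'$ tanks | junction | $m+11$ |

Every point of $\mathbb D$ has the pit above the dam. Hence $\bar J_0\ge(m+6)^2/2$, regardless of the valves. We first construct a cycle for steady rainfall, starting at $h=y^\star$.

*Holding phase.* This phase lasts $\theta=23m^{-2/3}$. The pit is closed throughout, and the tanks are closed during the last $23/m'\le\theta$ time units. Otherwise each basin passes its inflow downstream and stays at its reference. The pit ends at $3+\theta$, and the tanks end with a total surplus of $23$. The integrated squared error is

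$$\frac{\theta^3}{3}+\frac{23^3}{3m'^2}\le\frac{2\theta^3}{3}.$$

*Flushing phase.* This phase lasts $\eta\le1/2$. Rain raises all basins equally, so we list heads net of the rain that has fallen during the phase. The moves below are performed in order, each with constant flows. Numbers in parentheses are volumes, and the tanks contribute equally.

| Move | Transfers | Junction | Dam | Pond $j$ |
|---|---|---|---|---|
| 1, for $j=1,\dots,m$ | pond $j$ to junction (1) | $j\to j+1$ | $m+9$ | $j+5\to j+4$ |
| 2 | tanks to junction (7) | $m+1\to m+8$ | $m+9$ | $j+4$ |
| 3, for $j=m,\dots,1$ | dam to junction (1), junction to pond $j$ (2) | $j+8\to j+7$ | $j+9\to j+8$ | $j+4\to j+6$ |
| 4 | dam to junction (7), junction to outfall (14) | $8\to1$ | $9\to2$ | $j+6$ |
| 5 | pit through dam and junction to outfall ($\theta+\eta$) | $1$ | $2$ | $j+6$ |
| 6 | tanks to junction (2) | $1\to3$ | $2$ | $j+6$ |
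| 7, for $j=1,\dots,m$ | pond $j$ to junction (2), junction to dam (1) | $j+2\to j+3$ | $j+1\to j+2$ | $j+6\to j+4$ |
| 8 | tanks to junction (14), junction to dam (7) | $m+3\to m+10$ | $m+2\to m+9$ | $j+4$ |
| 9, for $j=m,\dots,1$ | junction to pond $j$ (1) | $j+10\to j+9$ | $m+9$ | $j+4\to j+5$ |
| 10 | junction to outfall (9) | $10\to1$ | $m+9$ | $j+5$ |

In a final move, every basin except the pit sends volume $\eta$ to the outfall. The tanks have supplied $7+2+14=23$, and move 5 left the pit at $3-\eta$. All net heads now equal $y_i^\star-\eta$, so the true state is again $y^\star$.

Every flow in both phases runs down a drop of at least $1/2$. The errors during flushing are bounded independently of $\eta$. For small $\eta$, the average error over the cycle is therefore at most $\theta^2=529m^{-4/3}$.

Scale the cycle and the reference by a factor $\gamma$ so large that each $\kappa_i(\gamma/2)/\beta$ exceeds $n$ and every flow magnitude in the cycle. The cycle is then feasible even for the weaker characteristics $\kappa_i/\beta$. Its average error $J_c$ satisfies

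$$J_c/\bar J_0\le1058\,m^{-10/3}\le10^6\,n^{-10/3}. \tag{13}$$

*Entering the cycle.* At the end of move 4, the state $x$ has $(Dx)_i\ge\gamma$ for all $i$. For the weaker valves, it is thus the equilibrium of a static setting with $0<z_i<1$. That setting brings any initial state to a point $x'$ arbitrarily near $x$. The constant flow $F+D^{-T}C(x'-x)$ is then feasible and reaches $x$ in unit time.

*General rainfall.* Let $h^c$ be the steady-rainfall trajectory just constructed, and set $h(t)=h^c(s(t))$. This solves (1) with flows multiplied by $w(t)\le\beta$, so it is feasible and causal. The long-run average of $w\|e\|^2$ equals $J_c$, and (13) proves (a).

For (b), let it rain at intensity $\beta$ for one complete cycle, follow this by a dry spell $\beta-1$ times as long, and repeat. The error vanishes during dry spells, so $J=J_c/\beta$. ∎

*Remark 4.* The construction explains the exponent. Measure errors relative to the height of the dam. The side ponds recover all but a fraction of order $1/n$ of the water in each flush, and collecting the remainder costs an integrated error of order $n^{-5}$. Flushing every $T$ time units then gives an average error of order $n^{-5}/T+T^2$, whose minimum has order $n^{-10/3}$.

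*Remark 5.* Apply Theorem 2 to this watershed with sector valves, taking $\beta=2$ and $\underline w=1/2$. For fast sampling and small rainfall fluctuations, PGC started at $\bar h$ has error at least $\bar J_0/2$. This exceeds the error of the continuous-time flushing controller by a factor of order $n^{10/3}$.

### B. Cascades and Confluences

Improvement is already possible in very small networks. Call $r_i=b_i/c_i$ the *fill rate* of basin $i$. A *confluence* is a basin with at least two tributaries, and a *cascade* is a network with $p(i)=i-1$.

**Theorem 4.** *(a) Suppose that there is no confluence, and that $r_i\ge r_{p(i)}$ whenever $p(i)\ne0$. Then $J\ge\bar J_0$ for every reference, every rainfall satisfying (3), and every feasible trajectory.*

*(b) Suppose that some basin $i$, with $p=p(i)\ne0$, satisfies*

$$r_i<r_p+\frac{2}{c_p}\sum_{j\ne i:\ p(j)=p}F_j .$$

*Then, for any valve characteristics, there are a positive reference and a periodic feasible trajectory in steady rainfall with $J<\bar J_0$.*

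*Proof.* (a) The network is a union of independent cascades, so consider one cascade with $J<\infty$. Set $f_{n+1}=0$. For $2\le i\le n$,

$$\dot v_i=(r_i-r_{i-1})w+\frac{f_{i+1}-f_i}{c_i}+\frac{f_{i-1}-f_i}{c_{i-1}} .$$

Where $v_i<0$, we have $f_i=-f_i^-$. Where $v_i\ge0$, both $f_i^-$ and the derivative of $v_i^-$ vanish almost everywhere. In either case,

$$\frac d{dt}v_i^-\le\frac{f_{i+1}^--f_i^-}{c_i}+\frac{f_{i-1}^--f_i^-}{c_{i-1}} .$$

Since $f_1^-=f_{n+1}^-=0$, this reads $\frac d{dt}v^-\le-Hf^-$ on the indices $2,\dots,n$, where $H$ is the Dirichlet Laplacian of a weighted path. Its inverse is entrywise nonnegative, so $\int_0^\infty f^-\le H^{-1}v^-(0)$. Thus $\frac d{dt}v_i^-$ is bounded above by an integrable function.

Use the horizons from the proof of Theorem 1. Since $\langle f_i\rangle\to F_i>0$, the function $v_i^-$ vanishes at arbitrarily late times. It follows that $v_i^-\to0$. Now (4) gives $D\langle h\rangle\ge\ell-o(1)$, and Jensen's inequality gives $J\ge\bar J_0$.

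(b) Let $S$ be the sum in the hypothesis, and put $\chi=S/c_p+(r_p-r_i)/2>0$. Start with $v_i=\chi/2$ and $v_j=Q$ for all $j\ne i$. In a cycle of length $1+\eta$, let each valve $j$ release the volume $(1+\eta)F_j$ at a constant rate, in the following order:

1. The other tributaries of $p$ release, during time $\eta/3$.
2. All valves stay closed for unit time.
3. All remaining valves except $i$ release, during time $\eta/3$.
4. Valve $i$ releases, during time $\eta/3$.

Mass balance returns the state to its initial value. For small $\eta$, the drop $v_i$ decreases to $\chi/2$ during the last stage, so valve $i$ discharges downhill. The mean of $v_i$ over the cycle is $-\chi/2+O(\eta)$. Fix a small $\eta$ for which this mean is $-\chi'<0$.

Let $\mu$ be the mean head vector, and let $\Sigma$ be the mean of $\|h-\mu\|^2$. Neither $\Sigma$ nor $\chi'$ depends on $Q$. Form $y^\star$ from $\mu$ by raising coordinate $p$ and lowering coordinate $i$, each by $\omega=\Sigma/(2\chi')$. Then

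$$J=\Sigma+2\omega^2<\tfrac12(\chi'+2\omega)^2\le\bar J_0,$$

where the last inequality uses only that $x_i\ge x_p$ on $\mathbb D$. Choose $Q$ so large that the heads, the reference, and all other drops stay positive. Scaling then makes the cycle feasible. ∎

In steady rainfall, Theorem 4 gives two exact criteria. On a cascade, static control is optimal for every reference if and only if the fill rates do not increase downstream. On a tree of identical basins, it is optimal for every reference if and only if there is no confluence. Paths are similarly exceptional in the water transport problem [9].

## V. Conclusion

For trees of $n$ comparable basins under bounded, spatially uniform rainfall, passive valves can reduce the static tracking offset by a factor of order $\beta n^{10/3}$, and by no larger order. The extremal improvement comes from brief, large departures from the reference. PGC started at the static optimum does not make such departures when sampling is fast and rainfall is nearly steady.

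The extremal watershed has a junction with many tributaries and uses flows far above their means. The sharp growth rate for trees of bounded degree, or with limits on peak flow, remains open.
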